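# EXACT CONVERGENCE CONDITIONS FOR SMOOTHING IMPLICIT PROGRAMMING IN HERE-AND-NOW STOCHASTIC PROGRAMS WITH LINEAR COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the convergence theory of Lin, Chen and Fukushima for the here-and-now model can be extended. Their method smooths and regularizes the sum of the scenario complementarity constraints with a parameter $\mu$, and penalizes the individual constraints with a weight $\rho$. Let the sum $M$ of the scenario matrices be a $P_0$-matrix, and let the penalty be a $\sigma$th power, $\sigma>1$. We prove that limits of global minimizers are optimal for all remaining data if and only if $M$ is strictly semimonotone and $\rho\mu^\sigma\to0$. For at least two scenarios and two complementarity pairs, we also obtain necessary and sufficient conditions when smoothing and regularization are tuned independently. No such tuning covers a nonzero skew-symmetric $M$. We characterize the smoothing curves that cover all $P_0$-matrices of a given order $m\ge2$. A small shift of the original curve does so, with no upper bound on $\rho$. Two further results assume these convergence conditions and polyhedral upper-level constraints. The first is the exact worst-case order of the error in the optimal value of the unshifted method, along bounded sequences of minimizers. The second is that feasible limits of stationary points are C-stationary without any constraint qualification.

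**Key words.** stochastic mathematical program with equilibrium constraints, here-and-now, smoothing, penalty function, strictly semimonotone matrix, lower bound, stationarity.

## 1. Introduction

In a here-and-now model, an upper-level decision $x\in\Re^n$ and a lower-level decision $y\in\Re^m$ are fixed before it is known which of $L$ scenarios will occur. Recourse variables $z_\ell$ then restore complementarity at a cost. Lin, Chen and Fukushima (2003) studied the problem

$$
\begin{array}{ll}
\text{minimize} & \Theta(\xi):=f(x,y)+\sum_{\ell=1}^L p_\ell\, d^Tz_\ell\\
\text{subject to} & x\in X,\quad y\ge0,\quad z_\ell\ge0,\\
& w_\ell:=N_\ell x+M_\ell y+q_\ell+z_\ell\ge0,\quad y^Tw_\ell=0,\quad \ell=1,\dots,L.
\end{array}\tag{1}
$$

Here $\xi=(x,y,z_1,\dots,z_L)$, the set $X$ is nonempty and closed, $f$ is continuously differentiable, the $p_\ell>0$ are probabilities, and $d>0$. The problem is always feasible, since we may take $y=0$ and large $z_\ell$.

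Put $w=\sum_\ell w_\ell$ and $M=\sum_\ell M_\ell$. Their smoothing implicit programming method, SIP-II, replaces $0\le y\perp w\ge0$ by

$$y[i]>0,\qquad y[i]\,(w[i]+\epsilon y[i])=\mu^2,\qquad i=1,\dots,m,$$

with $\epsilon=\mu$. It moves the constraints $w_\ell\ge0$ into the objective with a weight $\rho$. Assuming $\mu\to0$, $\rho\to\infty$ and $\mu\rho\to0$, they prove three results on feasible limit points:

- Limits of global minimizers are optimal when $M$ is a P-matrix (their Theorem 6).
- A local version holds for $P_0$-matrices under a nondegeneracy condition (their Theorem 5).
- Limits of stationary points are C-stationary under the linear independence constraint qualification MPEC-LICQ (their Theorem 7).

A revised version appeared as Lin, Chen and Fukushima (2009). Our theorem numbers refer to the 2003 manuscript.

We ask which of these hypotheses are needed. The following example shows an obstruction that no choice of $\epsilon$, $\mu$ or $\rho$ removes.

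**Example 1.** Let $L=1$, let $x$ be absent, and put
$$w[1]=y[2]+z[1],\qquad w[2]=2-y[1]+z[2].$$
The matrix $M$ is skew-symmetric. The objective $(y[1]-3/2)^2+y[2]^2+z[1]+z[2]$ has the unique minimizer $y=(3/2,0)$, $z=0$, which is strictly complementary.

SIP-II requires $(y[i],w[i]+\epsilon y[i])$ to lie on a nonincreasing curve that is symmetric in its two coordinates. This curve therefore contains
$$(y[1],\ y[2]+z[1]+\epsilon y[1])\qquad\text{and}\qquad(w[2]+\epsilon y[2],\ y[2]).$$
If $y[1]>0$, the first point is higher than the second, so it cannot lie to its right. Hence
$$2y[1]\le 2+z[2]+\epsilon y[2].$$
This excludes a fixed neighborhood of the solution. The argument applies to every penalty and every symmetric nonincreasing curve, including those of Chen and Mangasarian (1996) with an even density.

We allow $\epsilon$ and $\mu$ to be independent, and we add a shift $\eta\ge0$ that replaces $w[i]$ by $w[i]-\eta$ in the smoothed equation. Call the method *consistent for $M$* if limits of global minimizers are optimal whatever the other data are. For $m,L\ge2$ and a $\sigma$th power penalty, Theorem 2 gives the following necessary and sufficient conditions on a $P_0$-matrix $M$ and on $\rho\to\infty$.

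| Parameters | Condition on $M$ | Condition on $\rho$ |
|---|---|---|
| $\eta=0$, $\epsilon/\mu^2\not\to0$ (includes SIP-II) | strictly semimonotone | $\rho(\epsilon+\mu^2)^\sigma\to0$ |
| $\eta=0$, $\epsilon/\mu^2\to0$ | class $\mathbf A$ of Definition 2 | $\rho\mu^{2\sigma}\to0$ |
| $(\epsilon+\mu^2)/\eta\to0$ | none | none |

Theorem 1 explains the last row for arbitrary smoothing curves. For polyhedral $X$, Theorem 3 shows that the worst-case error in the optimal value of SIP-II has the exact order $\rho^{-1/(\sigma-1)}+\rho\mu^\sigma$. For $\sigma\ge2$, the assumption $\mu\rho\to0$ thus excludes the best choice of $\rho$. Theorem 4, also for polyhedral $X$, proves C-stationarity of feasible limits under the conditions of Theorem 2, with no constraint qualification. This matters because MPEC-LICQ can hold for the aggregated form of (1) only at points with $y=0$.

The related convergence results known to us give sufficient conditions. Chen and Fukushima (2004) treat deterministic problems with a P-matrix. Fukushima and Pang (1999), Scholtes (2001) and Hoheisel et al. (2013) analyze smoothing or relaxation under MPEC constraint qualifications, and Ralph and Wright (2004) derive rates under further regularity assumptions. Liu et al. (2011) study a penalized sample average method for one-stage stochastic problems. We know of no earlier necessary and sufficient conditions for SIP-II.

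Several of our tools are standard. Lemma 2 is the recovery sequence argument of epi-convergence (Rockafellar and Wets 1998). It is familiar in bilevel programming that regularization selects among multiple lower-level solutions (Dempe 2002). Vanishing shifts occur in infeasible interior-point paths (Stoer and Wechs 1998). Passing to the limit with unbounded multipliers is the idea behind sequential optimality conditions (Andreani et al. 2019).

*Organization of the paper:* Section 2 defines the method and the matrix classes. Section 3 characterizes consistency, Section 4 treats rates, and Section 5 treats stationary points. Section 6 concludes.

*Notation:* We write $v[i]$ for a coordinate, $v[J]$ for a subvector, $M[J]$ for a principal submatrix, and $M[J,i]$ for the rows $J$ of column $i$. The vector of ones is $e$, the unit vectors are $e_i$, and $v=v^+-v^-$ is the splitting into positive and negative parts. Constants $c,C,K>0$ do not depend on the iteration index $k$, which we often omit in proofs. A positive number divided by zero is $+\infty$.

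## 2. Preliminaries

### 2.1. Method

Let $\psi:\Re\to[0,\infty)$ be convex and continuously differentiable, with $\psi(t)=0$ exactly when $t\le0$. The main example is $\psi(t)=(t^+)^\sigma$ with $\sigma>1$. Put
$$\Psi(\xi)=\sum_{\ell,i}\psi(-w_\ell[i]).$$

A sequence of *smoothing curves* consists of continuous, strictly decreasing functions $\phi_k$ on intervals $(c_k,\infty)$, where $-\infty\le c_k\le0$. We require that $\phi_k$ tend to $+\infty$ at the left endpoint, and that
$$\phi_k(a)\to0,\qquad \phi_k^{-1}(b)\to0\qquad(k\to\infty)$$
for all $a,b>0$. Given positive weights $\rho_k\to\infty$, the method solves

$$
\begin{array}{ll}
\text{minimize} & \Theta(\xi)+\rho_k\Psi(\xi)\\
\text{subject to} & x\in X,\quad z_\ell\ge0\ \ (\ell=1,\dots,L),\quad w[i]=\phi_k(y[i])\ \ (i=1,\dots,m).
\end{array}\tag{2}
$$

Our main concern is the family

$$\phi_k(a)=\eta_k+\frac{\mu_k^2}{a}-\epsilon_ka,\qquad a>0,\tag{3}$$

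where $\epsilon_k>0$, $\mu_k>0$ and $\eta_k\ge0$ all tend to zero. We write $\delta_k=\epsilon_k+\mu_k^2$. It follows from (3) that

$$0<\phi_k^{-1}(b)\le 2\mu_k^2/b\qquad\text{if } b>0 \text{ and } b\ge2\eta_k.\tag{4}$$

Suppose $M$ is a $P_0$-matrix, that is, all its principal minors are nonnegative. With the curves (3), the equations in (2) determine $y$ as a unique, continuously differentiable function of $(x,z_1,\dots,z_L)$. This is Theorem 1 of Lin et al. (2003), with the shift absorbed in the constant term. Thus (2) is a smooth implicit program, and SIP-II is the case $\epsilon_k=\mu_k$, $\eta_k=0$.

**Definition 1.** Fix $m$, $L$, $\psi$, $\{\phi_k\}$ and $\{\rho_k\}$. The method is *consistent for $M$* if, for every problem (1) with $\sum_\ell M_\ell=M$, every accumulation point of global minimizers of (2) is a global minimizer of (1).

### 2.2. Matrix classes

**Definition 2.** A vector $u\ge0$ is *critical* for $M$ if $u[i](M^Tu)[i]\le0$ for all $i$. We write $M\in\mathbf E$ if the only critical vector is zero. We write $M\in\mathbf A$ if every critical vector satisfies $M^Tu\le0$.

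The class $\mathbf E$ consists of the strictly semimonotone matrices, because strict semimonotonicity is preserved under transposition (Cottle et al. 1992, Section 3.9). It contains the P-matrices and also singular matrices such as $ee^T$, $m\ge2$. It contains no matrix with a zero diagonal entry.

Clearly $\mathbf E\subset\mathbf A$. The class $\mathbf A$ also contains the symmetric positive semidefinite matrices and the matrices with nonpositive off-diagonal entries. It contains no nonzero skew-symmetric matrix. Indeed, for such a matrix every $e_i$ is critical, and some row has a positive entry.

**Lemma 1.** *Let $M$ be a $P_0$-matrix and $h\in\Re^m$. If some critical vector $u$ satisfies $h^Tu>0$, then one such vector also satisfies $u[i](M^Tu)[i]=0$ for all $i$.*

**Proof.** Among the critical vectors with $h^Tu>0$, take one with minimal support $J$. Put $B=M[J]^T$. The pointed cone $\{u\in\Re^J:u\ge0,\ Bu\le0\}$ contains this vector, and its elements are critical when extended by zeros. Hence it has an extreme ray spanned by a vector $u$ with $h^Tu>0$. By minimality, $u$ is positive on $J$. The rows of $B$ that vanish at $u$ therefore have rank $|J|-1$.

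Suppose $Bu\neq0$. Then $Bu=-te_j$ for some $j$ and some $t>0$. The other rows have kernel spanned by $u$, so $B$ is nonsingular. The $j$th diagonal entry of $B^{-1}$ is $-u[j]/t<0$. By Cramer's rule this entry is a quotient of principal minors of $M$, the empty minor being $1$. This is a contradiction, so $Bu=0$. □

We use two classical facts. *Farkas' lemma* says that $Bg\ge h$ is solvable unless some $u\ge0$ has $B^Tu=0$ and $h^Tu>0$. *Hoffman's bound* (Hoffman 1952) says that the distance from a point to the solution set of a fixed solvable linear system is at most a constant times the largest violation of the system at that point.

## 3. Limiting behavior of optimal solutions

### 3.1. Two tests for consistency

The first test uses the following property of a problem (1).

**(R)** For each feasible point $\bar\xi$ of (1) there is a constant $C$ such that, for every $\alpha\in(0,1]$, there are feasible points $\hat\xi^k$ of (2), for all large $k$, with $\|\hat\xi^k-\bar\xi\|\le C\alpha$ and $\rho_k\Psi(\hat\xi^k)\to0$.

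**Lemma 2.** *Assume (R). Let $V$ be an open set containing a feasible point of (1). Suppose $\xi^k$ minimizes (2) over its feasible points in $V$, and $\xi^k\to\xi^*$. Then $\xi^*$ is feasible for (1), and $\Theta(\xi^*)\le\Theta(\bar\xi)$ for every feasible $\bar\xi\in V$.*

**Proof.** Compare $\xi^k$ with $\hat\xi^k$, and let first $k\to\infty$ and then $\alpha\to0$. This gives
$$\limsup_k\big(\Theta(\xi^k)+\rho_k\Psi(\xi^k)\big)\le\Theta(\bar\xi).$$
The asserted inequality follows. We also get $\Psi(\xi^*)=0$, so $w_\ell^*\ge0$ for all $\ell$.

For $b>w^*[i]$ we eventually have $y^k[i]>\phi_k^{-1}(b)$, so $y^*[i]\ge0$. If $y^*[i]>0$, then eventually $w^k[i]<\phi_k(y^*[i]/2)$, so $w^*[i]=0$. Thus $\xi^*$ is feasible. □

We verify (R) by one construction. Let $\bar\xi$ be feasible, let $J$ be the support of $\bar y$, and put
$$y[i]=\phi_k^{-1}(\bar w[i]+\alpha),\qquad i\notin J.$$
The subvector $y[J]$ will be chosen near $\bar y[J]$. With $\Delta=y-\bar y$, define

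$$s[i]=\begin{cases}\phi_k(y[i])-(M\Delta)[i],&i\in J,\\ \alpha-(M\Delta)[i],&i\notin J,\end{cases}\qquad
\hat\xi=(\bar x,\,y,\,\bar z_1+s/L,\dots,\bar z_L+s/L).\tag{5}$$

Since $\bar w[J]=0$, we have

$$\hat w_\ell=\bar w_\ell+M_\ell\Delta+s/L,\qquad \hat w[i]=\phi_k(y[i]).\tag{6}$$

Hence $\hat\xi$ is feasible for (2) whenever $s\ge0$. In particular, let $K_0=\|M\|+L\max_\ell\|M_\ell\|$. If

$$y[J]=\bar y[J],\qquad \alpha\ge K_0\|\Delta\|,\qquad \phi_k(\bar y[j])\ge K_0\|\Delta\|\quad(j\in J),\tag{7}$$

then $\hat\xi$ is feasible and $\Psi(\hat\xi)=0$.

The second test gives necessary conditions.

**Lemma 3.** *Suppose the method is consistent for $M=\sum_\ell M_\ell$. Let $\bar y,\bar w\ge0$ satisfy $\bar y^T\bar w=0$, and consider the data without $x$ for which*

$$w_\ell=\bar w/L+M_\ell(y-\bar y)+z_\ell.\tag{8}$$

*For every $\kappa>0$ there are feasible points $\xi^k$ of (2), for all large $k$, with $y^k\to\bar y$, $w^k\to\bar w$ and $\rho_k\Psi(\xi^k)\le\kappa$.*

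**Proof.** Take $f(y)=\lambda\|y-\bar y\|^2$ and $d=\lambda e$, with $\lambda>0$. The unique solution of (1) is $y=\bar y$, $z_\ell=0$.

Fix a large $b$. The choice $y=\phi_k^{-1}(b)e$, $w_\ell=be/L$ defines through (8) bounded vectors $z_\ell\ge0$ for all large $k$. This point is feasible for (2). It has zero penalty and objective value at most $\lambda C_0$, where $C_0$ does not depend on $k$ or $\lambda$. Choose $\lambda=\kappa/C_0$.

Problem (2) has a closed feasible set and a coercive objective, so it has a global minimizer $\xi^k$. The comparison point shows that $\{\xi^k\}$ is bounded and that $\rho_k\Psi(\xi^k)\le\kappa$. By consistency, $\xi^k$ converges to the unique solution of (1). □

In these test problems the accumulation points of minimizers are feasible whether or not the method is consistent, because the penalty term is bounded. The necessary conditions below therefore remain necessary if Definition 1 is restricted to feasible accumulation points.

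### 3.2. Arbitrary smoothing curves

**Theorem 1.** *Let $m\ge2$ and $L\ge1$. The method is consistent for every $P_0$-matrix of order $m$ if and only if, for all $a,b,K>0$,*

$$\phi_k(a)>K\,|\phi_k^{-1}(b)|\qquad\text{for all large }k.\tag{9}$$

*The condition does not involve $\psi$ or the speed at which $\rho_k\to\infty$.*

**Proof.** Assume (9). Fix $\alpha$ and take $y[J]=\bar y[J]$ in (5). Then $\Delta\to0$, and (9) implies (7) for large $k$. Moreover, $s[i]$ tends to $0$ on $J$ and to $\alpha$ off $J$. Thus (R) holds, and Lemma 2 with $V$ the whole space gives consistency.

Conversely, the matrices $M=\pm Ke_1e_2^T$ are $P_0$-matrices. Apply Lemma 3 with $M_\ell=M/L$ and $\bar y=2ae_1$. Take $\bar w=(b/2)e_2$ for the plus sign and $\bar w=2be_2$ for the minus sign. For large $k$ we have $y[1]>a$, so (8) yields
$$\phi_k(a)>w[1]\ge\pm Ky[2].$$
For the plus sign, $w[2]<b$ eventually, so $y[2]>\phi_k^{-1}(b)$. For the minus sign, $w[2]>b$ eventually, so $y[2]<\phi_k^{-1}(b)$. The two resulting inequalities give (9). □

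Thus the curve must pass above the positive $y$-axis, at a height that dominates its distance from the positive $w$-axis. A symmetric curve cannot do this.

### 3.3. Exact conditions for a given matrix

From now on $\phi_k$ is given by (3), and $M$ is a $P_0$-matrix.

**Theorem 2.** *Let $m,L\ge2$. The method is consistent for $M$ if and only if all of the following hold:*

**(C1)** *$M\in\mathbf E$, or $\epsilon_k/(\eta_k+\mu_k^2)\to0$;*

**(C2)** *$M\in\mathbf A$, or $\mu_k^2/\eta_k\to0$;*

**(C3)** *$\min\{\rho_k\psi(C\delta_k),\ \delta_k/\eta_k\}\to0$ for every $C>0$.*

*The sufficiency of (C1)–(C3) and the necessity of (C1) and (C2) hold for all $m,L\ge1$.*

We first reduce these conditions to two regimes:

**(I)** $\delta_k/\eta_k\to0$.

**(II)** $\rho_k\psi(C\delta_k)\to0$ for every $C>0$, and either $M\in\mathbf E$, or $M\in\mathbf A$ and $\epsilon_k/\mu_k^2\to0$.

Under (C1)–(C3), every subsequence has a further subsequence in one of these regimes. Indeed, if (I) holds along no further subsequence, then $\eta=O(\delta)$, and (C3) gives the first part of (II). If also $M\notin\mathbf E$, then (C1) gives $\epsilon=o(\epsilon+\mu^2)$, that is, $\epsilon=o(\mu^2)$. Hence $\eta=O(\mu^2)$, and (C2) forces $M\in\mathbf A$.

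**Lemma 4.** *Let $\bar\xi$ be feasible for (1). There are constants $K,C$ such that the following hold for all large $k$.*

*(a) In regime (I), if $K(\eta_k+\mu_k^2/\eta_k)\le\alpha\le1$, then (2) has a feasible point with $\|\hat\xi-\bar\xi\|\le C\alpha$ and $\Psi(\hat\xi)=0$.*

*(b) In regime (II), if $K(\eta_k+\epsilon_k+\mu_k)\le\alpha\le1$, then (2) has a feasible point with $\|\hat\xi-\bar\xi\|\le C\alpha$ and*
$$\hat w_\ell\ge-C(\epsilon_k+\mu_k^2/\alpha)e,\qquad \ell=1,\dots,L.$$

**Proof.** Use (5) and take $K\ge2$. By (4), $0<y[i]\le2\mu^2/\alpha$ for $i\notin J$.

(a) Take $y[J]=\bar y[J]$. Then $\|\Delta\|\le2\sqrt m\,\eta/K$. For large $k$ we have $\eta/2\le\phi_k(\bar y[j])\le2\eta$ on $J$. Hence (7) holds if $K$ is large, and $\|\Delta\|+\|s\|\le C\alpha$.

(b) For each $i\notin J$ there is a vector $g_i$ with
$$M[J]g_i\ge M[J,i].$$
Otherwise Farkas' lemma gives $u\ge0$, supported in $J$, with $(M^Tu)[J]=0$ and $(M^Tu)[i]>0$. This contradicts $M\in\mathbf A$. If $M\in\mathbf E$, the same lemma gives $g$ with $M[J]g\ge2\bar y[J]$. If $M\notin\mathbf E$, put $g=0$. Choose
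$$y[J]=\bar y[J]-\sum_{i\notin J}y[i]\,g_i-\epsilon g.$$
Then
$$(M\Delta)[J]\le-\epsilon M[J]g,\qquad \|\Delta\|\le C_1(\epsilon+\mu^2/\alpha)\le C_1(\epsilon+\mu),$$
with $C_1$ independent of $K$.

For large $k$ and $j\in J$, we have $\bar y[j]/2\le y[j]\le2\bar y[j]$, and
$$s[j]\ge\frac{\mu^2}{y[j]}-\epsilon y[j]+\epsilon(M[J]g)[j]\ge0.$$
The last inequality follows from the choice of $g$ if $M\in\mathbf E$, and from $\epsilon=o(\mu^2)$ otherwise. Off $J$, we have $s[i]\ge0$ provided $K\ge C_1\|M\|$. Thus $\hat\xi$ is feasible. The two estimates follow from (5) and (6). □

**Proof of Theorem 2.** *Sufficiency.* Given a convergent subsequence of minimizers, pass to a further subsequence in regime (I) or (II). Apply Lemma 4 with $\alpha$ fixed. In regime (I) the penalty is zero. In regime (II) it is at most $mL\rho\,\psi(C\delta/\alpha)$, which tends to zero. So (R) holds along this subsequence, and Lemma 2 applies.

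*Necessity.* Suppose the method is consistent for $M$. By (3), the points supplied by Lemma 3 satisfy

$$
\begin{array}{ll}
y[i]=\mu^2/\bar w[i]+o(\delta)&\text{if }\bar w[i]>0,\\
w[i]=\eta+\mu^2/\bar y[i]-\epsilon\bar y[i]+o(\delta)&\text{if }\bar y[i]>0.
\end{array}\tag{10}
$$

Let $u\ge0$ have support $J$, and suppose $e^Tu=1$ and $(M^Tu)[J]=0$. Take $M_\ell=M/L$. Let $\bar y$ equal $a\ge1$ on $J$ and zero elsewhere. Let $\bar w$ be zero on $J$ and positive elsewhere. By (8) and $z_\ell\ge0$,
$$u^Tw\ge\sum_{i\notin J}(M^Tu)[i]\,y[i].$$
Substituting (10), we obtain

$$\eta\ge a\epsilon+(\Gamma-1)\mu^2+o(\delta),\qquad \Gamma:=\sum_{i\notin J}\frac{(M^Tu)[i]}{\bar w[i]}.\tag{11}$$

If $M\notin\mathbf E$, Lemma 1 with $h=e$ provides such a vector $u$. With $\bar w$ fixed, (11) gives
$$\limsup_k\frac{\epsilon}{\eta+\mu^2}\le\frac{|\Gamma|+1}{a}.$$
Since $a$ is arbitrary, (C1) follows.

If $M\notin\mathbf A$, some critical vector has $(M^Tu)[i]>0$ for some $i$. Lemma 1 with $h=Me_i$ provides a vector $u$ as above with this property, and necessarily $i\notin J$. Taking $\bar w[i]$ small makes $\Gamma$ arbitrarily large. With $a=1$, inequality (11) gives $\limsup_k\mu^2/\eta\le1/(\Gamma-1)$. This proves (C2).

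Finally, suppose (C3) fails. Then there are $C,c>0$ such that $\rho\psi(C\delta)\ge c$ and $\eta\le\delta/c$ along a subsequence. Put $K=LC+1/c+2$. Apply Lemma 3 with $\kappa=c/2$ and
$$M_1=Ke_1e_2^T,\qquad M_2=M-M_1,\qquad M_\ell=0\ \ (\ell>2),\qquad \bar y=Ke_1,\qquad \bar w=e_2.$$
By (8), $w_1[1]\ge Ky[2]$. Along the subsequence, (10) therefore gives
$$\sum_{\ell\ge2}w_\ell[1]\le\eta+\frac{\mu^2}{K}-K\epsilon-K\mu^2+o(\delta)\le-LC\delta$$
for large $k$. Some $w_\ell[1]$ is then at most $-C\delta$, so $\rho\Psi\ge c>\kappa$. This is a contradiction. □

**Corollary 1.** *Let $m,L\ge1$. SIP-II is consistent for a $P_0$-matrix $M$ if and only if $M$ is strictly semimonotone and $\rho_k\psi(C\mu_k)\to0$ for every $C>0$.*

**Proof.** Here $\eta=0$, $\epsilon/\mu^2\to\infty$ and $\delta/\mu\to1$, so (C1)–(C3) reduce to the stated conditions. It remains to prove that the condition on $\rho$ is necessary for all $m,L\geq1$. Apply Lemma 3 with $M_\ell=M/L$, $\bar y=(LC+1)e_1$ and $\bar w=0$. By (10), $w[1]\le-LC\mu$ for large $k$. Hence $\rho\psi(C\mu)\le\kappa$ for large $k$, and $\kappa>0$ is arbitrary. □

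Lemma 2 also gives a local statement under (C1)–(C3). Suppose a feasible point of (1) is a limit of points that minimize (2) in one fixed neighborhood of it. Then it is a local minimizer of (1). No nondegeneracy condition is needed.

## 4. Convergence rates

In this section $\psi(t)=(t^+)^\sigma$ with $\sigma>1$. Let $\Theta^*$ and $\Theta_k^*$ be the optimal values of (1) and (2). Put
$$r_k=\rho_k^{-1/(\sigma-1)},\qquad R_k=r_k+\rho_k\epsilon_k^\sigma+(\rho_k\mu_k^{2\sigma})^{1/(\sigma+1)}.$$
The identities

$$\rho\epsilon^\sigma=\epsilon(\epsilon/r)^{\sigma-1},\qquad(\rho\mu^{2\sigma})^{1/(\sigma+1)}=\mu(\mu/r)^{(\sigma-1)/(\sigma+1)}\tag{12}$$

show that $\epsilon_k\le R_k$ and $\mu_k\le R_k$.

**Theorem 3.** *In (a) and (b), let $X$ be a polyhedron and suppose that (2) has a bounded sequence of global minimizers.*

*(a) In regime (II) with $\eta_k=0$, we have $|\Theta_k^*-\Theta^*|=O(R_k)$.*

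*(b) In regime (I), we have $|\Theta_k^*-\Theta^*|=O(r_k+\eta_k+\mu_k^2/\eta_k)$.*

*(c) There are two fixed problems, each with $L=2$, no variable $x$ and $M=I$, with the following properties. For every choice of parameters, the larger of their errors $|\Theta_k^*-\Theta^*|$ is eventually at least $c(r_k+\eta_k+\mu_k)$. If $\eta_k=0$ and $\rho_k\delta_k^\sigma\to0$, it is eventually at least $cR_k$. The constant $c>0$ depends only on $\sigma$.*

**Proof.** *Parts (a) and (b).* By Theorem 2, problem (1) has a solution $\bar\xi$. The function $\Theta$ is Lipschitz on bounded sets.

For (b), Lemma 4(a) with $\alpha=K(\eta+\mu^2/\eta)$ gives $\Theta_k^*\le\Theta^*+C\alpha$. For (a), use Lemma 4(b) with
$$\alpha=K(\epsilon+\mu)+(\rho\mu^{2\sigma})^{1/(\sigma+1)}.$$
This gives
$$\Theta_k^*-\Theta^*\le C\big(\alpha+\rho\epsilon^\sigma+\rho(\mu^2/\alpha)^\sigma\big)=O(R_k).$$

For the opposite estimate, let $\xi^k$ be the minimizers and put $t=\max_{\ell,i}w_\ell[i]^-$. The bounds just proved imply $t\to0$. Let $J=\{i:y[i]>\mu\}$. For $i\in J$ we have $w[i]\le\eta+\mu$, and hence
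$$-t\le w_\ell[i]\le\eta+\mu+Lt.$$
Consider the linear system
$$x\in X,\quad y\ge0,\quad z_\ell\ge0,\quad w_\ell\ge0,\quad w_\ell[J]=0,\quad y[i]=0\ \ (i\notin J).$$
Its solutions are feasible for (1), and $\xi^k$ violates it by at most $\eta+\mu+Lt$. For each $J$ that occurs infinitely often, an accumulation point of the corresponding $\xi^k$ solves the system. Hoffman's bound now gives
$$\Theta_k^*\ge\Theta^*-C(\eta+\mu+t)+\rho t^\sigma\ge\Theta^*-C'(\eta+\mu+r).$$
Since $\mu\le R_k$ in (a) and $\mu\le\eta+\mu^2/\eta$ in (b), both parts follow.

*Part (c).* In both problems take $p_1=p_2=1/2$ and $d=2e$.

The first has $m=1$, $f=0$, and
$$w_1=y/2-1+z_1,\qquad w_2=y/2+2+z_2.$$
Its feasible points have $y=0$, so $\Theta^*=1$. In (2), choose $z_1=1-t$ and $z_2=0$, with $t=(2\rho)^{-1/(\sigma-1)}$. The corresponding $y$ is positive, so $w_1\ge-t$ and $w_2>0$. Therefore
$$\Theta_k^*\le1-t+\rho t^\sigma=1-t/2.$$
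This gives an error of at least $cr_k$.

The second has $m=2$, $f(y)=(y[1]-1)^2+y[2]$, and
$$w_1=\begin{pmatrix}y[2]\\ y[2]/2\end{pmatrix}+z_1,\qquad w_2=\begin{pmatrix}y[1]-1-y[2]\\ y[2]/2\end{pmatrix}+z_2.$$
Here $\Theta^*=0$. Let $V>0$ be the objective value at any feasible point of (2). Then $y[2]\le w[2]\le V$. Once $\epsilon\le1$, we get
$$\eta+\mu^2/y[2]=w[2]+\epsilon y[2]\le2V.$$
Consequently
$$V\ge\eta/2,\qquad y[2]\ge\mu^2/(2V),\qquad V\ge\mu/\sqrt2.$$
This proves the first assertion of (c).

Now let $\eta=0$ and $V\le1/16$. Then $y[1]\ge3/4$, and
$$w_2[1]=w[1]-w_1[1]\le\frac43\mu^2-\frac34\epsilon-\frac{\mu^2}{2V}\le-\frac34\epsilon-\frac{\mu^2}{4V}.$$
Since $V\ge\rho\,(w_2[1]^-)^\sigma$, we obtain
$$V\ge(3/4)^\sigma\rho\epsilon^\sigma,\qquad V^{\sigma+1}\ge4^{-\sigma}\rho\mu^{2\sigma}.$$
If instead $V>1/16$, then $V\ge R_k$ for large $k$, because $R_k\to0$. Together with the first problem, this proves the second assertion. □

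Both problems in (c) have bounded sequences of minimizers, so the order in (a) is exact. For SIP-II, (12) shows that $R_k$ has the order
$$\rho_k^{-1/(\sigma-1)}+\rho_k\mu_k^\sigma.$$
This is $O(\mu_k)$ exactly when $\rho_k$ has the order $\mu_k^{1-\sigma}$. If $\sigma\ge2$, that choice violates $\mu_k\rho_k\to0$.

For the shifted method, take $\eta_k=\mu_k$, $\epsilon_k=\mu_k^2$ and any $\rho_k\ge\mu_k^{1-\sigma}$. Part (b) then gives the order $\mu_k$ for every $P_0$-matrix. By (c), no choice of parameters in (3) has a better worst-case order in $\mu_k$.

## 5. Limiting behavior of stationary points

Let $X$ be a polyhedron, with normal cone $\mathcal N_X$, and let $\psi$ again be general. Consider the system

$$
\begin{array}{l}
\nabla_xf(x,y)-\sum_\ell N_\ell^T(u+\beta_\ell)+\nu=0,\qquad \nu\in\mathcal N_X(x),\\
\nabla_yf(x,y)-\sum_\ell M_\ell^T(u+\beta_\ell)-v=0,\\
p_\ell d-u-\beta_\ell-\gamma_\ell=0,\qquad \beta_\ell\ge0,\quad\gamma_\ell\ge0,\quad\gamma_\ell^Tz_\ell=0,\qquad \ell=1,\dots,L.
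\end{array}\tag{13}
$$

**Definition 3.** A feasible point of (1) is *C-stationary* if (13) has a solution with
$$\beta_\ell^Tw_\ell=0,\qquad u[i]w[i]=0,\qquad v[i]y[i]=0,\qquad u[i]v[i]\ge0$$
for all $\ell$ and $i$.

These are the multiplier conditions of Lin et al. (2003) for their aggregated formulation, which contains both $w_\ell\ge0$ and $0\le y\perp w\ge0$. If $y+w>0$, they amount to B-stationarity.

If $w[i]=0$ at a feasible point, all the constraints $w_\ell[i]\ge0$ are active, and their gradients add up to the gradient of $w[i]$. Hence MPEC-LICQ for that formulation requires $w>0$, and so $y=0$. The next theorem has no such restriction.

**Theorem 4.** *Let $X$ be a polyhedron, let $M$ be a $P_0$-matrix, and assume (C1)–(C3). Every accumulation point of stationary points of (2) that is feasible for (1) is C-stationary. It is B-stationary if it is strictly complementary.*

**Proof.** Pass to a subsequence with $\xi^k\to\xi^*$ in regime (I) or (II). Put
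$$D=\operatorname{diag}(\epsilon+\mu^2/y[i]^2),\qquad \beta_\ell[i]=\rho\,\psi'(-w_\ell[i]).$$
The matrix $M+D$ is nonsingular because $M$ is a $P_0$-matrix. Define $u$ by
$$(M+D)^Tu=\nabla_yf-\sum_\ell M_\ell^T\beta_\ell,$$
and put $v=Du$. Implicit differentiation shows that stationarity of $\xi^k$ is exactly (13) with these vectors.

Write $\|\beta\|$ for the largest entry of the $\beta_\ell$. The last line of (13) gives $u\le p_\ell d$ and $\beta_\ell\le p_\ell d+u^-$. Together with the second line, this yields

$$\|u^+\|=O(1),\qquad\|\beta\|\le C(1+\|u^-\|),\qquad v=M^Tu^-+O(1+\|\beta\|).\tag{14}$$

The multipliers may be unbounded. We will prove that nevertheless

$$\delta(\|u\|+\|v\|)\to0.\tag{15}$$

*Step 1: a basic inequality.* For large $k$, every inequality in $x\in X$ or $z_\ell\ge0$ that is active at $\xi^k$ is active at $\xi^*$. Also, $\beta_\ell[i]>0$ implies $w_\ell^*[i]=0$. Hence

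$$\nu\in\mathcal N_X(x^*),\qquad\nu^T(x-x^*)=0,\qquad\gamma_\ell^Tz_\ell^*=0,\qquad\beta_\ell^Tw_\ell^*=0.\tag{16}$$

Multiply the equations in (13) by $x-x^*$, $y-y^*$ and $z_\ell-z_\ell^*$, and add. With $S=-\sum_\ell\beta_\ell^Tw_\ell\ge0$, we obtain
$$S=u^T(w-w^*)+v^T(y-y^*)+o(1)=\sum_i\chi_i\,u[i]+o(1),$$
where, by (3),
$$\chi_i=\eta-w^*[i]-\epsilon y^*[i]+\frac{\mu^2(2y[i]-y^*[i])}{y[i]^2}.$$
Note that $\mu^2/y[i]\to w^*[i]$. Examining the three cases $y^*[i]>0$, $w^*[i]>0$ and $y^*[i]=w^*[i]=0$ shows that, for every $i$,
$$\chi_i\to w^*[i],\qquad \chi_i\ge\eta+c\mu^2-C\epsilon\quad\text{for large }k.$$
Moreover, $v=Du$ implies

$$|u[i]|\le C\mu^2|v[i]|\ \text{ if }w^*[i]>0,\qquad |v[i]|\le C\delta|u[i]|\ \text{ if }y^*[i]>0.\tag{17}$$

The vector $u^+$ is bounded, and $u[i]$ and $v[i]$ have the same sign. It follows that

$$S+(\eta+c\mu^2)\|u^-\|_1\le o(1)+C\epsilon\|u^-\|_1+C\mu^2\|v^+\|.\tag{18}$$

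*Step 2: regime (I).* By (14), $\|v\|\le C(1+\|u^-\|)$. So (18) gives
$$(\eta-C\delta)\|u^-\|_1\le o(1).$$
Since $\delta=o(\eta)$, we get $\delta\|u^-\|\to0$, and (15) follows.

*Step 3: regime (II).* Let $T$ be the support of $u^-$. On $T$ we have $v[i]<0$, so (14) gives $(M^Tu^-)[i]\le C(1+\|\beta\|)$ there. Apply Hoffman's bound to the system
$$\hat u\ge0,\qquad \hat u[i]=0\ \ (i\notin T),\qquad (M^T\hat u)[T]\le0.$$
There are finitely many sets $T$, so the constant is uniform. We obtain a critical vector $\hat u$ with
$$\|u^--\hat u\|\le C(1+\|\beta\|).$$
Since $M\in\mathbf A$, we have $M^T\hat u\le0$. By (14), therefore, $\|v^+\|\le C(1+\|\beta\|)$.

If $M\in\mathbf E$, then $\hat u=0$ and $\|u^-\|\le C(1+\|\beta\|)$. Otherwise $\epsilon=o(\mu^2)$, and the term with $\epsilon$ in (18) can be absorbed on the left. In both cases there is a constant $C_2>0$ with

$$S+\delta\|u^-\|\le o(1)+C_2\delta\|\beta\|.\tag{19}$$

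Let $t=\max_{\ell,i}w_\ell[i]^-$. Then $\|\beta\|=\rho\psi'(t)$ and $S\ge t\|\beta\|$. If $t\ge2C_2\delta$, inequality (19) gives $C_2\delta\|\beta\|\le o(1)$. If $t<2C_2\delta$, convexity of $\psi$ gives
$$C_2\delta\|\beta\|\le C_2\delta\rho\,\psi'(2C_2\delta)\le\rho\,\psi(3C_2\delta)\to0.$$
Thus $\delta\|\beta\|\to0$. Now (19) and (14) imply (15).

*Step 4: passage to the limit.* By (15) and (17), $u[i]\to0$ when $w^*[i]>0$, and $v[i]\to0$ when $y^*[i]>0$. Replacing these entries by zero changes the equations in (13) by $o(1)$.

Pass to a subsequence along which the common sign of $u[i]$ and $v[i]$ is constant for each $i$ with $y^*[i]=w^*[i]=0$. By (16), the modified multipliers then lie in one fixed polyhedral cone. Every element of this cone satisfies the sign and complementarity conditions of (13) and Definition 3 at $\xi^*$.

The equations in (13) say that $\nabla\Theta(\xi^k)$ is within $o(1)$ of a fixed linear image of this cone. That image is closed, so it contains $\nabla\Theta(\xi^*)$. Hence $\xi^*$ is C-stationary. The last assertion follows from the remark after Definition 3. □

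For SIP-II, neither condition of Corollary 1 can simply be dropped from Theorem 4. In both examples below, $L=1$, $x$ is absent, $\epsilon=\mu$, $\eta=0$ and $\psi(t)=(t^+)^\sigma$.

**Example 2.** Suppose $\rho\mu^\sigma\to\kappa\in(0,\infty)$. Take $m=1$, $f=0$, $d=\kappa$ and $w=y-1+z$. Parametrize (2) by $y$, so that $z=\phi_k(y)+1-y$. On compact subsets of $(0,1)$, we have $z>0$ for large $k$, and the objective converges uniformly to $\kappa(1-y+y^\sigma)$.

Hence local minimizers of (2) converge to
$$y^*=\sigma^{-1/(\sigma-1)},\qquad z^*=1-y^*.$$
This point is feasible and strictly complementary. There (13) forces $v=-\kappa$, although $y^*>0$. So the point is not C-stationary.

**Example 3.** Suppose $\rho\mu^\sigma\to0$. Take $f(y)=(y[1]-2)^2$, $d=e$, and
$$w[1]=-y[2]+z[1],\qquad w[2]=y[2]+z[2].$$
The matrix $M$ is a $P_0$-matrix outside $\mathbf E$. In (2), the constraint $z[2]\ge0$ gives $y[2]\le\mu$. The constraint $z[1]\ge0$ then gives $y[1]\le1+\mu$.

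The point $y=(1-\mu,\ \mu/\sqrt{1+\mu})$ is feasible for (2) when $\mu$ is small. It has $z=O(\mu)$ and $w\ge-\mu e$, so its objective value tends to $1$. Hence the global minimizers of (2) converge to $y^*=(1,0)$, $z^*=0$, which is feasible for (1). The first column of $M$ is zero, so (13) forces $v[1]=-2$, although $y^*[1]>0$. This point is not C-stationary either.

## 6. Conclusions

For convex separable penalties, the global convergence theorem for SIP-II extends from P-matrices to exactly the strictly semimonotone $P_0$-matrices. For a $\sigma$th power penalty, the assumption $\mu\rho\to0$ can be weakened to exactly $\rho\mu^\sigma\to0$. Making the regularization negligible compared with $\mu^2$ enlarges the matrix class to $\mathbf A$, and no tuning of the original parameters goes further. A vanishing shift with $(\epsilon+\mu^2)/\eta\to0$ removes the restrictions on both the $P_0$-matrix and the growth of the penalty weight.

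These are worst-case statements over all data with a given $M$ and a fixed number of scenarios. A particular problem may be solved correctly when the conditions fail. For stationary points we have proved sufficiency and given two counterexamples, but not a full characterization. Feasibility of their limit remains a hypothesis, as in Lin et al. (2003).
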